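# On the Complexity of the Balanced Minimum Evolution Problem with Rogue Taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Balanced Minimum Evolution Problem (BMEP)* is polynomially solvable on additive matrices. We study matrices on $n$ taxa that are additive except for the arbitrary rows and columns of $k\ge1$ *rogue* taxa. One rogue makes the problem $\mathcal{NP}$-hard, and four make it $\mathcal{NP}$-hard to approximate within $n^{1-\varepsilon}$. Our main result is an exact algorithm for data of limited precision. If the tree fitting the other taxa is binary, and each of its internal edges weighs at least $1/R$ times the largest entry, then an optimal phylogeny can be found in time $n^{O(k)}2^{O(k\log^3R)}$. Without any assumption on that tree or on the size of the entries, a differential approximation ratio of $\varepsilon$ can be achieved in time $2^{O(k\log^3(n/\varepsilon))}$. The same time gives a ratio of $1+\varepsilon$ if the matrix is metric, or if its off-diagonal entries are positive and within a polynomial factor of one another.

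## 1 Introduction

Let $\Gamma$ be a set of $n\ge4$ taxa, and let $\mathbf D=\{d_{ij}\}$ be a symmetric, nonnegative, rational matrix on $\Gamma$ with zero diagonal. An *Unrooted Binary Tree* (UBT) on $\Gamma$ is a tree whose leaves are the taxa and whose other vertices have degree 3. If $i$ and $j$ are $\tau_{ij}$ edges apart in a UBT $T$, we call $p_{ij}=2^{1-\tau_{ij}}$ the *weight* of the pair. The *Balanced Minimum Evolution Problem* (BMEP) asks for a UBT minimizing

$$L_{\mathbf D}(T)=\sum_{\{i,j\}\subseteq\Gamma}d_{ij}\,p_{ij}. \tag{1}$$

This criterion is due to Pauplin [13] and is a standard one in distance-based phylogenetics; see [4] for a survey and [8, 14] for recent solution methods. Fiorini and Joret [11] proved that, for some $c>1$, approximating the BMEP within $c^n$ is $\mathcal{NP}$-hard. They also gave a 2-approximation for metric matrices.

Catanzaro, Pesenti, and Pisanu [6] asked which practical instances escape this hardness. For positive matrices they obtained an approximation ratio that depends on the spread of the entries. They also singled out two solvable classes. *Additive* matrices are fitted exactly by a tree, which is then optimal (see also [10]). *Nearly rooted* matrices are constant outside one row and column.

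A basic situation in phylogenetics combines the two: the distances within a group of taxa are tree-like, while those to a few further taxa are not. These *rogue* taxa may be distant outgroups, recombinants, or contaminated samples. Up to a shift that leaves the optimal trees unchanged, an instance with one rogue is the sum of an additive and a nearly rooted instance. An additive matrix with $k$ erroneous distances is an instance with $k$ rogues.

Such instances cannot be solved by inserting the rogues into the tree of the other taxa. Cueto and Matsen [9], in the work closest to ours, showed that one added taxon can destroy every nontrivial split of the optimal tree. They also restricted the trees that can arise, and computed the complete answer for additive data on four, five, and six taxa. We know of no earlier hardness result or subexponential exact algorithm for this class, even with one rogue.

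We prove the following, where $d^+$ and $d^-$ are the largest and smallest off-diagonal entries.

* **Exact solution (Theorem 4.2).** If the non-rogue taxa are fitted by a UBT whose internal edges weigh at least $d^+/R$, the BMEP is solvable in time $n^{O(k)}2^{O(k\log^3R)}$. For fixed $k$, this is polynomial when $\log R=O((\log n)^{1/3})$. It is quasi-polynomial when $R$ is polynomial and $k$ is polylogarithmic.
* **Approximation (Theorem 5.2).** Every instance with $k$ rogues admits differential ratio $\varepsilon$ in time $2^{O(k\log^3(n/\varepsilon))}$. If it is positive, it also admits ratio $1+\varepsilon$, and the spread $d^+/d^-$ enters only the running time. If it is metric, the spread does not enter at all.
* **Hardness (Theorems 6.2 and 6.3).** With entries of polynomially many digits, one rogue makes the BMEP $\mathcal{NP}$-hard, and four make it $\mathcal{NP}$-hard to approximate within $n^{1-\varepsilon}$.

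The algorithms rest on a structure theorem: rogues can mix the three groups of taxa that meet at a vertex of the additive tree, but only in a way that has a short description. Bounding the interaction across each separator and then applying dynamic programming is a familiar plan, used for example by Arora [1]. The difficulty here is that separating the groups changes their topological distances to the rogues, which may cost far more than it saves. We overcome it with a random rearrangement that preserves the relevant weights in expectation.

## 2 Notation, Definitions, and Prior Work

A matrix is *metric* if it satisfies the triangle inequality. It is *additive* if it is the distance matrix of the leaves of a UBT with nonnegative edge weights. A metric is additive exactly when, for any four taxa, the two largest of $d_{ij}+d_{ls}$, $d_{il}+d_{js}$, $d_{is}+d_{jl}$ are equal [3]. A fitting UBT can then be found in polynomial time [6, 15].

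An instance *has $k$ rogues* if deleting some $k$ taxa, $1\le k\le n-3$, leaves an additive matrix. The remaining taxa form the *ingroup* $I$, and $A$ denotes a UBT fitting them, with edge weights $w(e)$. All choices of rogues can be tried in time $n^{O(k)}$, so we regard the rogues as given. Running times omit a factor polynomial in the encoding length. Logarithms are to base 2.

We root every UBT on $\Gamma$ at a fixed rogue. The *clade* of any other vertex is the rooted subtree of its descendants, or the leaf set of that subtree. A *cherry* is a clade with two leaves. For a leaf $i$ of a rooted binary tree $W$, put $\mu_W(i)=2^{-\mathrm{depth}(i)}$.

In both rooted and unrooted trees, a pair has weight $2^{-m}$ when its path contains $m$ non-leaf vertices. We write $T|K$ for the tree induced by a set $K$ of leaves.

**Proposition 2.1** (Kraft equality, see [5]). *For every rooted binary tree $W$, $\sum_i\mu_W(i)=1$. Hence, in a UBT, the pairs whose paths contain a given path of $m+1$ edges have total weight $2^{-m}$.*

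In particular, the pairs using a given edge have total weight 1. Joining two rooted trees under a new root creates pairs of total weight $1/2$. The *shift* $d_{ij}\mapsto d_{ij}+u_i+u_j$ adds the constant $\sum_iu_i$ to (1).

**Proposition 2.2.** *Deleting a leaf multiplies each remaining weight by 1 or 2. If $\mathbf D$ is metric, the deletion does not increase (1).*

*Proof.* Let $U$ and $V$ be the other two subtrees at the neighbor of the deleted leaf $x$. Only the weights between $U$ and $V$ change, and they double. Thus (1) decreases by $\frac12\sum_{i\in U,j\in V}\mu_U(i)\mu_V(j)(d_{xi}+d_{xj}-d_{ij})$. □

We use two known hardness results.

**Proposition 2.3** (offline sorting buffers [2, 7]). *Given colored items $1,\dots,m$ and integers $\kappa,q$, it is $\mathcal{NP}$-hard to decide whether the items can be reordered with at most $q$ color changes so that each item $j$ takes place $j-\kappa+1$ or later.*

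**Proposition 2.4** (Monotone 3-SAT, see [12]). *3-SAT remains $\mathcal{NP}$-hard when the three literals of each clause, not necessarily distinct, have the same sign.*

## 3 The structure of optimal solutions of the BMEP

In this section and the next, we assume that every internal edge of $A$ weighs at least $w=d^+/R>0$, where $R\ge2$. Put

$$h=\lceil\log R\rceil+3 .$$

Suppose that the ingroup is colored; rogues have no color. A clade is *pure* if it is rogue-free and monochromatic. The *pattern* of a UBT is obtained by contracting each maximal pure clade to one leaf, labeled only by its color. A *run* is a downward path of internal vertices, each having a leaf child, with all these leaves of the same color.

An internal vertex $o$ of $A$ colors $I$ by the three components of $A-o$. We call the resulting pattern of $T$ its *pattern at $o$*.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. In the pattern of any optimal UBT at any internal vertex of $A$, all but $ckh^3$ internal vertices can be covered by at most $ck$ disjoint runs.*

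We first restate the objective. Fix $o$. Let $u_i$ be the distance in $A$ from $o$ to $i$ for $i\in I$, and let $u_i=0$ for a rogue. Then $0\le u_i\le d^+$. Define

$$a_{ij}=\frac{u_i+u_j-d_{ij}}{2w}-1,\qquad \Psi(T)=\sum_{\{i,j\}}a_{ij}p_{ij}.$$

By Proposition 2.1, minimizing (1) is the same as maximizing $\Psi$. The paths from $o$ to two taxa of the same color share an internal edge of $A$. Therefore

$$a_{ij}\ge0\ \text{ for equal colors},\qquad a_{ij}=-1\ \text{ for different colors},\qquad |a_{ij}|\le R\ \text{ for all pairs}. \tag{2}$$

Contract the maximal pure clades of an optimal tree. Give two leaves $X,Y$ of the result the coefficient $\sum_{i\in X,j\in Y}\mu_X(i)\mu_Y(j)a_{ij}$. These coefficients again satisfy (2). The contracted tree maximizes the corresponding function $\Psi$, since a better tree could be expanded into a better solution.

So, for the rest of this section, **$T$ maximizes $\Psi$, (2) holds, and every pure clade of $T$ is a leaf.** In particular, every rogue-free cherry has two colors.

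### Thinning a clade

A *configuration* distributes the leaves among one *main* UBT, which contains all the rogues, and some monochromatic rooted *spare* trees. Its *value* is the sum of coefficient times weight over all pairs, where pairs in different trees have weight 0.

To *thin* a rogue-free clade $W$, toss an independent fair coin at each of its internal vertices, pointing to one of the two children. Define nonempty monochromatic sets $K(z)$ from the bottom up:

* For a leaf, $K(z)=\{z\}$.
* If the sets of the two children of $z$ have the same color, $K(z)$ is their union.
* Otherwise, $K(z)$ is the set of the child to which the coin points.

The leaves in the set of the root of $W$ *survive*, and the other leaves of $W$ are *discarded*. The color of $K(z)$ is always that of the child to which the coin points. Hence the survivors have color $\beta$ with probability $\mu_W(\beta)$, the total $\mu_W$-mass of that color.

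Thinning disjoint clades independently produces a configuration. Its main tree is induced by all leaves that were not discarded. For each color, the discarded leaves of that color induce one spare tree.

**Proposition 3.2.** *Thin disjoint rogue-free clades $W_1,\dots,W_m$ of $T$.*

1. *If no $W_t$ contains both $i$ and $j$, their expected weight in the main tree, counted as 0 when either is discarded, is $p_{ij}$.*
2. *If $i,j\in W_t$ have different colors, their weight in the configuration is 0.*
3. *If $i,j\in W_t$ have the same color $\beta$, their expected weight in the configuration is at least $p_{ij}$.*
4. *If in addition $i$ lies in a cherry and $\mu_{W_t}(\beta)\le1/2$, that expected weight is at least $\frac32p_{ij}$.*

*In particular, the expected value of the configuration is at least $\Psi(T)$.*

*Proof.* Let $i$ be a leaf of color $\beta$ in a thinned clade. Let $z$ be an ancestor of $i$ in that clade, and let $z'$ be the child of $z$ whose clade does not contain $i$. We assign a factor to $z$:

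* It is $1/2$ if $K(z')$ has color $\beta$.
* It is 0 if $K(z')$ has another color and the coin at $z$ points to $z'$. We then say that $z$ *blocks*.
* It is 1 in the remaining case.

The factors of the ancestors of $i$ are independent, and each has mean $1/2$. The leaf $i$ survives exactly when no ancestor blocks. In that case, the ancestors that remain in the main tree are those with factor $1/2$. Vertices outside the thinned clades all remain. This proves 1. Statement 2 holds because the survivors of $W_t$ and the spare trees are monochromatic.

For 3, let $z$ be the lowest common ancestor of $i$ and $j$. Let $\sigma$ be the probability that no vertex of $W_t$ strictly above $z$ blocks. If neither leaf is blocked below $z$, both belong to $K(z)$. By independence, their expected weight in the main tree is $\sigma p_{ij}$. With probability at least $1-\sigma$ both are discarded, and their weight in the spare tree is then at least $p_{ij}$.

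In the situation of 4, the sibling of $i$ has another color, so the weight in the spare tree is at least $2p_{ij}$. Both leaves are also discarded whenever the survivors do not have color $\beta$. The expected weight is therefore at least

$$\bigl(\sigma+2\max\{1-\sigma,\tfrac12\}\bigr)p_{ij}\ge\tfrac32p_{ij}.$$

The last assertion follows from 1–3 and (2). □

Thinning thus loses nothing on average. The remaining task is to put the spare trees back. The next two propositions show that a complicated tree offers a cheap place for them.

### Large clades and long paths

**Proposition 3.3.** *$T$ does not contain nine disjoint rogue-free clades with more than $12h^2$ leaves each.*

*Proof.* Consider one such clade $W$. For $i\in W$ and $j\notin W$ we have $p_{ij}=\mu_W(i)\nu_j$, where $\nu$ is a probability distribution on the leaves outside $W$. Put $v(i)=\sum_j a_{ij}\nu_j$. Call a color $\beta$ *light* if $\mu_W(\beta)\le1/2$. Every cherry of $W$ has a leaf of light color.

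We choose a leaf $x$ of light color lying in a cherry, and a set $Y$ of leaves, as follows.

* If some cherry has its leaves at depth at least $h$ in $W$, take $x$ in that cherry and let $Y=\emptyset$.
* Otherwise $W$ has at least $12h$ cherries, because each of its at least $12h^2$ internal vertices has a cherry in its clade. Some light color occurs in at least $4h$ cherries. Among the leaves of this color that lie in cherries, let $x$ minimize $v$, and let $Y$ consist of the others.

Since $(3/4)^3<1/2$, in both cases

$$\mu_W(x)\,(3/4)^{|Y|}\le2^{-h},\qquad v(y)\ge v(x)\quad(y\in Y). \tag{3}$$

Let $F(W)=\sum_j a_{xj}p_{xj}$, where $j$ ranges over the other leaves of $W$ with the color of $x$.

Suppose that $W_1,\dots,W_9$ are disjoint clades of this kind, numbered so that $F(W_1)\le F(W_2)$. From now on, $x$, $Y$, $\nu$ and $v$ refer to $W_1$. Thin $W_2,\dots,W_9$ and each cherry that contains a leaf of $Y$.

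Let $y_1,\dots,y_N$ be the discarded leaves of $Y$, listed in a fixed order, and take them out of their spare tree. This decreases no other weight. The pairs containing a leaf of $Y$ are covered by statements 1 and 2 of Proposition 3.2, which do not rely on any contribution from spare trees. Each of $W_2,\dots,W_9$ loses a two-colored cherry, a gain of $1/2$. Applying statement 4 in $W_2$, we find that the expected value is at least

$$\Psi(T)+4+\tfrac12F(W_2). \tag{4}$$

Join the spare trees, of which there are between one and three, into a rooted tree $Z$. This costs at most 1. Replace $x$ in the main tree by the rooted tree

$$C=(x,(y_1,(y_2,\dots,(y_N,Z)\dots))).$$

The result is a UBT on all the leaves.

Inside the modified clade $W_1$, the new pairs with exactly one end in $Z$ have total weight at most 1. So do the pairs joining some $y_s$ to a leaf outside $C$. These two families cost at most 2. Pairs among $x,y_1,\dots,y_N$ have nonnegative coefficients. The old weights at $x$ are halved, at an expected cost of at most $F(W_1)/2$.

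It remains to consider the pairs leaving the modified $W_1$. Define $\nu'$ and $v'$ like $\nu$ and $v$, but in the main tree. The contribution of these pairs changes by

$$\mu_{W_1}(x)\sum_{y\in C}\mu_C(y)\bigl(v'(y)-v'(x)\bigr).$$

The distribution $\nu'$ has mean $\nu$ and depends only on coins outside $W_1$. The numbers $\mu_C(y)$ for $y\in Y$, read as 0 when $y\notin C$, depend only on coins inside $W_1$. By (3), the terms with $y\in Y$ therefore have nonnegative expectation.

The leaves of $Z$ have total mass $2^{-N-1}$, and $|v'|\le R$. Since $\mathbb E\,2^{-N}=(3/4)^{|Y|}$, their expected cost is at most $R2^{-h}\le1/8$.

The total expected cost is at most $3+\frac18+\frac12F(W_1)$. By (4), some outcome is better than $T$, a contradiction. □

**Proposition 3.4.** *Let $z_1,\dots,z_{m+1}$ be a downward path in $T$, with $z_1,\dots,z_m$ internal. For $t\le m$, let the* side clade *$Q_t$ be the clade of the child of $z_t$ other than $z_{t+1}$. If all side clades are rogue-free, then all but $O(h)$ of $z_1,\dots,z_m$ are covered by $O(1)$ disjoint runs along the path whose side clades are leaves.*

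*Proof.* For $t<m$, call the edge $z_tz_{t+1}$ a *defect* if $Q_t\cup Q_{t+1}$ is not monochromatic. This set then contains a two-colored pair of weight at least $1/4$: either one of the two clades contains a cherry, or both are leaves. A *buffer* is a stretch of $6h+1$ consecutive vertices among $z_1,\dots,z_m$.

We claim that there are no four disjoint buffers with 24 vertex-disjoint defects between each two consecutive ones.

The claim implies the proposition. Scan the path, alternately taking a buffer and greedily collecting 24 disjoint defects. The scan ends before a fourth buffer is complete. Removing the buffers, including an incomplete last one, and the ends of the collected defects leaves $O(1)$ stretches without defects. Each is a single vertex or a run of the required kind.

Suppose that the claim fails. Thin the side clades of the four buffers, and fix an outcome of value at least $\Psi(T)$. Let $T'$ be its main tree, with weights $p'_{ij}$. In each buffer, at least $2h+1$ side clades now have a common color. There are three colors, so two buffers have the same such color $\alpha$.

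In each of these two buffers, choose $2h+1$ vertices whose side clades have color $\alpha$. Number them $0,\dots,2h$, moving away from the other buffer. Let $M_u$ be the set of leaves of $T'$ in the side clades strictly between the two vertices numbered $u$.

Choose $u\in\{0,\dots,2h\}$ at random, with $\Pr(u\ge t)=2^{-t/2}$ for $0\le t\le2h$. Remove from $T'$ the leaves of $M_u$ whose color is not $\alpha$. For each color, make the subtree of $T'$ that they induce a new spare tree. Join the at most five spare trees into a rooted tree $Z$, and put $Z$ in the place of one of the removed leaves. Call the resulting UBT $T''$. We compare $\Psi(T'')$ with the value of the fixed configuration.

*Remote pairs.* Call a pair *remote* if it contains a rogue, or if it consists of two leaves of $T'$ of the same color $\beta\ne\alpha$, one in $M_u$ and the other outside $M_{2h}$.

Consider a remote pair whose weight changes. In each of $T'$ and $T''$ that contains both its ends, its path runs along an entire stretch from vertex $u$ to vertex $2h$, including the two adjoining path edges. By Proposition 2.1, these pairs have total weight at most $2^{u-2h}$ in each tree. Their expected cost is at most

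$$2R\sum_{t=0}^{2h}2^{-t/2}\,2^{t-2h}\le7R\,2^{-h}<1. \tag{5}$$

*Other pairs of equal color.* Such a pair can lose weight only if both ends lie in $M_{2h}$ and its color is not $\alpha$. Define the *level* of a leaf as the least $t$ for which it lies in $M_t$, and let the two ends have levels $\ell\le\ell'$.

If $u<\ell$, the weight does not decrease. If $u\ge\ell'$, both ends enter the same spare tree. Their path then loses at least $\ell'-\ell$ numbered vertices, because the side clades there have color $\alpha$. The expected weight is thus at least

$$\bigl(1-2^{-\ell/2}+2^{-\ell'/2}\,2^{\ell'-\ell}\bigr)p'_{ij}\ge p'_{ij}.$$

*Pairs of different colors.* We bound the total weight in $T''$ of the pairs affected by the operation. Those inside $Z$ come from at most four joins and weigh at most 2. Those with exactly one end in $Z$ weigh at most 1.

Any other affected pair has an end outside $M_u$, since the leaves left in $M_u$ have color $\alpha$. Its path therefore uses one of the two edges leading inward from the vertices numbered $u$, and such pairs weigh at most 2. The total is at most 5. In $T'$, the affected pairs had weight at least $24/4=6$, because of the defects. This class gains at least 1.

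With (5), we obtain $\mathbb E\,\Psi(T'')>\Psi(T)$, a contradiction. □

*Proof of Theorem 3.1.* Call a non-root vertex *heavy* if its clade contains a rogue or has more than $12h^2$ leaves. If there is no heavy vertex, $T$ has $O(h^2)$ vertices.

Otherwise, each lowest heavy vertex is a rogue or the root of a large rogue-free clade. By Proposition 3.3 there are $O(k)$ of them, and hence $O(k)$ vertices with two heavy children. The other heavy vertices form $O(k)$ downward paths with rogue-free side clades.

By Proposition 3.4, all but $O(kh)$ heavy vertices are covered by $O(k)$ runs whose side clades are leaves. Every internal vertex that is not heavy lies in a clade of at most $12h^2$ leaves hanging from an uncovered heavy vertex. There are $O(kh^3)$ such vertices. □

## 4 Solvable instances of the BMEP with rogue taxa

From now on, a *pattern* is any UBT, rooted at the fixed rogue, whose leaves are the $k$ rogues and some colored unlabeled leaves, and which has no pure cherry. Isomorphic patterns are identified. Merging some colors and contracting the maximal pure clades turns a pattern into a coarser one. Doing this in several steps gives the same result as doing it at once.

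Let $\Pi$ be a pattern in the three colors at a vertex $o$ of $A$, and let $e$ be an edge at $o$. We write $\Pi/e$ for the coarser pattern whose colors are the two sides of $e$.

A family $(\Pi_o)$, with one pattern for each internal vertex of $A$, is *consistent* if:

* $\Pi_o/e=\Pi_{o'}/e$ for every internal edge $e=oo'$;
* $\Pi_o$ has exactly one leaf of color $\{i\}$ whenever the taxon $i$ is adjacent to $o$.

**Proposition 4.1.** *A family is consistent if and only if it is the family of patterns of a UBT on $\Gamma$. Such a UBT can be built from the family in polynomial time.*

*Proof.* The patterns of a UBT are clearly consistent. Conversely, we grow a connected set $O$ of internal vertices of $A$, starting from one vertex. We maintain a pattern $P$ whose colors are the components of $A-O$ and which coarsens to $\Pi_o$ for each $o\in O$.

Let $e=oo'$ with $o\in O$ and $o'\notin O$ internal. Adding $o'$ splits one color $S$ into $S_1$ and $S_2$. The leaves of color $S$ in $P$ correspond bijectively to those in $\Pi_o/e$. Through an isomorphism with $\Pi_{o'}/e$, these correspond to the maximal rogue-free clades of $\Pi_{o'}$ that use only the colors $S_1,S_2$.

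Substitute each such clade for the corresponding leaf of $P$. In the new pattern, merging $S_1$ with $S_2$ gives back $P$, and merging all the other colors gives $\Pi_{o'}$. The invariant is preserved.

At the end, every color is a single taxon. By the second consistency condition, it labels exactly one leaf. □

The objective decomposes along $A$ as well. If an edge $e$ of $A$ separates $S$ from $I\setminus S$, put

$$c_e=w(e)\sum_{i\in S,\ j\in I\setminus S}p_{ij}.$$

If $e$ is the pendant edge of $i$, add $\sum_r d_{ir}p_{ir}$ to $c_e$, where $r$ ranges over the rogues. Add the terms of (1) between two rogues to one fixed pendant edge. Then $L_{\mathbf D}(T)=\sum_ec_e$. By Proposition 2.1, $c_e$ depends only on the two-colored pattern of $T$ for the edge $e$.

Call a three-colored pattern *compact* if it has at most $n$ leaves and satisfies the conclusion of Theorem 3.1.

> **Rogue BMEP Solver**
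>
> **Input:** $\mathbf D$, the rogues, the tree $A$, and $R$.
> **Output:** an optimal UBT on $\Gamma$.
>
> 1. List the compact patterns, and root $A$ at an internal vertex.
> 2. Process the internal vertices $o$ from the bottom up. For each compact $\Pi$, set $V(o,\Pi)=\sum_e\bigl(c_e(\Pi/e)+V_e\bigr)$, where $e=oo'$ ranges over the edges to the children of $o$, and:
>    * if $o'$ is internal, $V_e=\min\{V(o',\Pi'):\Pi'\text{ compact},\ \Pi'/e=\Pi/e\}$, with $\min\emptyset=\infty$;
>    * if $o'$ is a taxon, $V_e=0$ when $\Pi$ has exactly one leaf of its color, and $V_e=\infty$ otherwise.
> 3. Minimize $V$ at the root, trace back a family attaining the minimum, and apply Proposition 4.1.

**Theorem 4.2.** *Let $\mathbf D$ have $k$ rogues, and let its ingroup be fitted by a UBT whose internal edges weigh at least $d^+/R>0$, with $R\ge2$. Then the BMEP on $\mathbf D$ can be solved exactly in time $n^{O(k)}2^{O(k\log^3R)}$.*

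*Proof.* The recursion finds a cheapest consistent family of compact patterns. By Proposition 4.1, every such family gives a UBT of the same cost. By Theorem 3.1, the family of an optimal UBT is among them. The output is therefore optimal.

To describe a compact pattern, shorten each of its $O(k)$ covering runs to one marked vertex and record the length of the run. What remains is a binary tree with $O(kh^3)$ vertices. There are $2^{O(kh^3)}$ choices of its shape, colors and marks, at most $k!$ ways to name the rogues, and $n^{O(k)}$ choices of lengths.

These descriptions can be enumerated directly. Isomorphism of rooted trees can be tested in polynomial time, so the algorithm is polynomial in $n$ and in their number. □

## 5 On the approximation of instances with rogue taxa

We now drop all assumptions on the weights of $A$. This admits multifurcating ingroups, and in particular the nearly rooted instances.

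Let $OPT$ be the minimum of (1), and let $\Omega$ be the difference between its maximum and its minimum. As in [6], a UBT has *differential ratio* at most $\varepsilon$ if $L_{\mathbf D}(T)-OPT\le\varepsilon\Omega$. Catanzaro, Pesenti, and Pisanu observed that a shift makes any instance metric without changing this ratio. We need a shift that also makes the entries comparable to $\Omega$.

**Proposition 5.1.** *Every instance can be shifted in polynomial time to a metric instance with entries at most $32\Omega$. An additive ingroup remains additive.*

*Proof.* Take a UBT with two disjoint pairs of adjacent leaves $\{i,j\}$ and $\{l,s\}$, where adjacent means having a common neighbor. Let $\theta\le1/4$ be the weight between a leaf of one pair and a leaf of the other.

Keep the other leaves fixed, and fill the two pairs of positions by $(ij,ls)$, $(ls,ij)$, $(il,js)$, and $(js,il)$. The first two costs minus the last two equal $(1-2\theta)(d_{ij}+d_{ls}-d_{il}-d_{js})$. Hence

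$$|d_{ij}+d_{ls}-d_{il}-d_{js}|\le4\Omega. \tag{6}$$

Number the taxa $1,\dots,n$. Put $u_1=(d_{12}+d_{13}-d_{23})/2$, $u_i=d_{1i}-u_1$ for $i>1$, and $e_{ij}=d_{ij}-u_i-u_j$. Then $e_{1i}=e_{23}=0$. Taking $s=1$ in (6) gives $|e_{ij}-e_{il}|\le4\Omega$. Every pair avoiding 1 is reached from $\{2,3\}$ by at most two replacements, so $E=\max_{i\neq j}|e_{ij}|\le8\Omega$.

The entries $e_{ij}+3E$ lie in $[2E,4E]$, so they form a metric. Shifts preserve the four-point condition. □

**Theorem 5.2.** *Let $\mathbf D$ be any instance with $k$ rogues, and let $0<\varepsilon\le1$. One can compute a UBT with:*

1. *differential ratio at most $\varepsilon$, in time $2^{O(k\log^3(n/\varepsilon))}$;*
2. *cost at most $(1+\varepsilon)OPT$, in the same time, if $\mathbf D$ is metric;*
3. *cost at most $(1+\varepsilon)OPT$, in time $2^{O(k\log^3(nd^+/(\varepsilon d^-)))}$, if $d^->0$.*

*Proof.* We first find a tree of cost at most $OPT+\varepsilon d^+$. This is trivial if $d^+=0$. Otherwise, add $\varepsilon d^+/n^2$ to every internal edge of $A$ and update the ingroup distances.

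Each entry grows by at most $\varepsilon d^+/n$. The weights of a UBT sum to $n/2$, so each cost grows by at most $\varepsilon d^+/2$. Theorem 4.2 solves the new instance with $R=2n^2/\varepsilon$, in time $2^{O(k\log^3(n/\varepsilon))}$. Its optimum has the required cost for $\mathbf D$.

For 1, apply this with $\varepsilon/32$ to the instance of Proposition 5.1. For 2, delete all leaves except two at distance $d^+$; Proposition 2.2 gives $OPT\ge d^+$. For 3, use $OPT\ge nd^-/2$ and replace $\varepsilon$ by $\varepsilon d^-/d^+$. □

## 6 Hard instances of the BMEP with rogue taxa

As in [11], we use the exponential decay of the weights to force certain pairs far apart. Here only pairs containing a rogue can be treated in this way.

Both reductions color the ingroup and set $d_{ij}=1$ for different colors and $d_{ij}=0$ for equal colors. This ingroup is additive. Each pair containing one of the $k\le4$ rogues receives an integer *requirement* $0\le t_{rj}<n$, and we set $d_{rj}=2^{t_{rj}}/n^2$. Put $\lambda=\lceil3\log n\rceil$.

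A *caterpillar* is a UBT whose internal vertices form a path. We number its leaves $0,\dots,n-1$ along that path.

**Proposition 6.1.**

1. *Suppose that a caterpillar satisfies $\tau_{rj}\ge t_{rj}$ for all requirements, and that its ingroup leaves show $q$ color changes. Then it costs at most $q+8/n$.*
2. *Let $T$ cost at most $n$. Then $\tau_{rj}\ge t_{rj}-\lambda$ for all requirements.*
3. *Suppose further that $t_{rz}=n-1$. Define the* position *of a leaf as the number of edges from $r$ to the nearest vertex to that leaf on the $r$–$z$ path. Then every position on this path is occupied, any $s$ positions carry at most $s+\lambda$ leaves, and every leaf is within $\lambda+1$ edges of the path.*

*Proof.* For 1, each two-colored pair uses one of $q$ edges at which the color changes, and each edge carries weight 1. The at most $4n$ pairs containing a rogue cost at most $2/n^2$ each.

Statement 2 follows from $2^{t_{rj}+1-\tau_{rj}}/n^2\le n$.

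For 3, there are at least $n-\lambda$ positions. Each is occupied, since internal vertices have degree 3, and there are $n$ leaves in all. This gives the counting bound. In particular, a subtree hanging from the path has at most $\lambda+1$ leaves. □

In both reductions we may afterwards add $n^{-3}$ to each internal edge of $A$, making all of them positive. This raises every cost by at most $1/n$, which does not affect the gaps below.

**Theorem 6.2.** *The BMEP with one rogue is $\mathcal{NP}$-hard, even if all internal edges of $A$ are positive and all off-diagonal entries lie in $[1,2]$.*

*Proof.* Start from Proposition 2.3. Append an item of a new color that must come last, and increase $q$ by one. We now have $m$ items, where item $j$ must take place $s_j\ge1$ or later and $s_m=m$. We may assume that $q\le m$ and that $m$ exceeds a fixed constant.

Replace each item by $B=2m^3$ taxa of its color, and add a rogue $r$, so that $n=mB+1$. The taxa of item $j$ have requirement $(s_j-1)B$, except that one taxon $z$ of item $m$ has requirement $n-1$. A feasible order with at most $q$ changes gives a caterpillar from $r$ to $z$ of cost at most $q+8/n$.

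Conversely, let $T$ cost at most $q+1/4$. By Proposition 6.1, each item occupies at least $B-\lambda\ge m^2$ positions. Mark the first $m^2$ of them.

Sweep the path starting from $r$. As soon as an unserved item has $m$ marked positions after the previous cut, *serve* one such item. Select one of its taxa at each of these $m$ positions, and cut there. In one round, an unserved item loses at most $m$ marked positions. Hence all items are eventually served.

We show that the order of service is feasible. Let $j$ be served in round $s$, and let $x$ be its first selected position. Then $x\ge(s_j-1)B-2\lambda-1$. The items served earlier occupy at most $(s-1)B$ positions. Each other item still has a marked position at or after $x$, so it occupies fewer than $m^2$ positions before $x$. Thus $x-1\le(s-1)B+m^3$, and

$$(s_j-s)B\le m^3+2\lambda+2<B .$$

It follows that $s\ge s_j$.

Suppose that this order has $q'$ color changes. The selected taxa induce a caterpillar consisting of $m$ consecutive groups of $m$ leaves. The pairs between two consecutive groups have total weight at least $(1-2^{-m})^2$. By Proposition 2.2, $T|I$ costs at least $q'-m2^{1-m}$.

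Deleting $r$ from $T$ doubles pairs of total weight $1/2$, so $T|I$ costs at most $q+3/4$. Therefore $q'\le q$.

Finally, replacing each off-diagonal entry $d_{ij}$ by $1+d_{ij}/d^+$ preserves the optimal trees and the conditions on the ingroup. □

**Theorem 6.3.** *For every fixed $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the BMEP with four rogues within $n^{1-\varepsilon}$, even if all internal edges of $A$ and all off-diagonal entries are positive.*

*Proof.* Take a Monotone 3-SAT formula with $m$ clauses, $m$ large, in which every variable occurs. For an integer constant $b$ to be chosen, put

$$N=m^b,\qquad V=3m^2N,\qquad n=5V+1 .$$

Then $\lambda=o(m)$.

*Construction.* We plan a caterpillar with positions $0,\dots,5V$. Divide $[1,V]$ into one interval, or *zone*, for each variable. A zone consists of $N$ consecutive *cells*, numbered $1,\dots,N$. Each cell of a variable with $f$ occurrences has $fm$ positions. Similarly, divide $[4V+1,4V+2m^2N]$ into one zone for each clause, with $N$ cells of $2m$ positions.

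For each occurrence of a variable in a clause, and each $t\le N$, create $m$ taxa of *index* $t$, colored by the sign of the occurrence. Their *left cell* $[x_1,x_2]$ is cell $t$ of the variable. Their *right cell* $[y_1,y_2]$ is cell $t$ of the clause. This gives $V$ taxa. Add $4V-3$ *fillers*, at least $V$ of each of the two colors, with all requirements 0.

The rogues are $r_0,r_2,r_3,r_5$, and the pair $r_a,r_{a'}$ has requirement $|a-a'|V$. A taxon with cells $[x_1,x_2]$ and $[y_1,y_2]$ has the following requirements toward $r_0,r_2,r_3,r_5$, respectively:

$$x_1,\qquad 2V-x_2,\qquad y_1-3V,\qquad 5V-y_2 .$$

If each $r_a$ is at position $aV$, every position in either cell meets these four requirements.

*Satisfiable formulas.* Fix a satisfying assignment and choose one true occurrence in each clause. Put its taxa in their left cells. The taxa of the other two occurrences exactly fill the cells of the clause.

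Each variable zone now contains at most one color. Complete it with fillers so that it is monochromatic. Put the other fillers in the remaining positions, one color after the other. There are $O(m)$ color changes, so $OPT=O(m)$.

*Unsatisfiable formulas.* Let $T$ cost at most $n$, and use positions along the $r_0$–$r_5$ path. By Proposition 6.1, the topological distance of two leaves differs from the difference of their positions by $O(\lambda)$. The requirements between rogues therefore place each $r_a$ within $O(\lambda)$ of $aV$.

Consider an occurrence taxon. Up to errors of $O(\lambda)$ at the endpoints:

* $r_0$ and $r_5$ confine it to $[x_1,y_2]$;
* $r_2$ excludes $(x_2,4V-x_2)$, which contains $(x_2,3V)$;
* $r_3$ excludes $(6V-y_1,y_1)$, which contains $(2V,y_1)$.

So the taxon lies in one of its two cells, widened by $O(\lambda)$.

A widened clause cell holds at most $2m+O(\lambda)<3m$ leaves. Hence, for every clause and every $t$, some taxon of that clause with index $t$ lies in its widened left cell.

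Fix $t$. Some variable must have taxa of index $t$ of both colors in its widened cell $t$. Otherwise, the colors of these taxa would define a satisfying assignment.

We obtain $N$ distinct cells, each with a two-colored pair. Only consecutive widened cells intersect, so at least $N/2$ of them are pairwise disjoint. In the tree induced by the corresponding pairs, each pair is at most three edges apart. That tree costs at least $N/8$.

By Proposition 2.2, $T|I$ also costs at least $N/8$. Restoring the four rogues divides each weight by at most 16. Thus $OPT\ge N/128$.

Adding $1/n$ to every off-diagonal entry makes these entries positive and raises every cost by $1/2$. The gap is at least a constant times $m^{b-1}$, while $n=15m^{b+2}+1$. For $b>3/\varepsilon$ and large $m$, it exceeds $n^{1-\varepsilon}$. □

**Remark 6.4.** The instances of Theorem 6.2 have $\log R=O(n)$. Unless $\mathcal P=\mathcal{NP}$, the running time in Theorem 4.2 therefore cannot be made polynomial in $n$ and $\log R$, even for $k=1$. Nor can it be made polynomial in $n$ and $k$ for fixed $R$. Indeed, the BMEP with entries in $\{1,2\}$ is $\mathcal{NP}$-hard [11], and these instances have $n-3$ rogues and an ingroup without internal edges. We leave open whether time polynomial in $n$ and $R$ is possible for fixed $k$, and what the best polynomial-time approximation ratio is for $k\le3$.

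**A simple example.** Consider the taxa $1,2,3,4,r$ and the matrix

$$\mathbf D=\begin{bmatrix}0&2&3&3&2\\2&0&3&3&6\\3&3&0&2&2\\3&3&2&0&6\\2&6&2&6&0\end{bmatrix}.$$

The ingroup is fitted by the quartet $12|34$ with unit edges. The best insertion of $r$ into this quartet costs $58/8$. The optimum is $57/8$, attained by the caterpillar with leaf order $r,1,3,2,4$, which induces the quartet $13|24$. Along this caterpillar, the two sides of the true split alternate. Theorem 3.1 limits such alternation in terms of $k$ and $\log R$, and the reductions above exploit it when $R$ is exponentially large.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

[2] Y. Asahiro, K. Kawahara, and E. Miyano. NP-hardness of the sorting buffer problem on the uniform metric. *Discrete Applied Mathematics*, 160:1453–1464, 2012.

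[3] P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17:48–50, 1974.

[4] D. Catanzaro, M. Frohn, O. Gascuel, and R. Pesenti. A tutorial on the balanced minimum evolution problem. *European Journal of Operational Research*, 300(1):1–19, 2022.

[5] D. Catanzaro, M. Labbé, R. Pesenti, and J. J. Salazar-González. The balanced minimum evolution problem. *INFORMS Journal on Computing*, 24(2):276–294, 2012.

[6] D. Catanzaro, R. Pesenti, and F. Pisanu. A note on the approximability of the balanced minimum evolution problem. *Operations Research Letters*, 67:107438, 2026.

[7] H.-L. Chan, N. Megow, R. Sitters, and R. van Stee. A note on sorting buffers offline. *Theoretical Computer Science*, 423:11–18, 2012.

[8] L. Chindelevitch, M. Penn, and S. Bhatt. A compact weight-space integer programming formulation for balanced minimum evolution. arXiv:2610.23947, 2026.

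[9] M. A. Cueto and F. A. Matsen. Polyhedral geometry of phylogenetic rogue taxa. *Bulletin of Mathematical Biology*, 73(6):1202–1226, 2011.

[10] R. Desper and O. Gascuel. Theoretical foundation of the balanced minimum evolution method of phylogenetic inference and its relationship to weighted least-squares tree fitting. *Molecular Biology and Evolution*, 21(3):587–598, 2004.

[11] S. Fiorini and G. Joret. Approximating the balanced minimum evolution problem. *Operations Research Letters*, 40(1):31–35, 2012.

[12] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[13] Y. Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51(1):41–47, 2000.

[14] P. Skums. Phylogenetic inference under the balanced minimum evolution criterion via semidefinite programming. arXiv:2604.12164, 2026.

[15] M. S. Waterman, T. F. Smith, M. Singh, and W. A. Beyer. Additive evolutionary trees. *Journal of Theoretical Biology*, 64(2):199–213, 1977.
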